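# Column Based Matrix Reconstruction via a Direct Analysis of the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A\in\mathbb{R}^{m\times n}$ have rank greater than $k$, and let $A_k$ be its best rank-$k$ approximation. Civril and Magdon-Ismail proved that greedily fitting columns of $A$ to its top $k$ scaled singular vectors produces a column sub-matrix $C$ with

$$\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F$$

after $\tilde O\big(\frac{k^2\log k}{\epsilon^2}\mu^2(A)\big)$ steps, where $\mu(A)$ measures the coherence of the columns. We give a short proof of this theorem from Pythagoras' theorem and one application of the Cauchy–Schwarz inequality. The greedy column is compared with a weighted average of all the columns, so neither an existence theorem for good column subsets nor an estimate of their conditioning is needed. For the same algorithm, the proof removes the factor $\mu^2(A)\log k$ from the bound.

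## 1. Introduction

The truncated singular value decomposition $A_k=U_k\Sigma_kV_k^T$ is the most accurate rank-$k$ summary of a data matrix $A$, but its basis vectors mix all the data points together. A basis of actual columns is easier to interpret, and one would like to know how many columns a simple selection rule needs to be nearly as accurate.

Civril and Magdon-Ismail [1] studied the rule that repeatedly adds the column which most improves the least squares fit to $U_k\Sigma_k$. We call it Greedy, and recall it in Section 2.1. Their main result [1, Theorem 1.1] is that Greedy attains the error $(1+\epsilon)\|A-A_k\|_F$ with

$$c=O\left(\frac{k^2\log k}{\epsilon^2}\,\mu^2(A)\,L\right)\ \text{ columns, where }\ L=\ln\left(\frac{\sqrt k\,\|A_k\|_F}{\epsilon\|A-A_k\|_F}\right).\tag{1}$$

Here $\mu(A)$ is the maximum of $1/\sigma_{\min}(Z)$ over all bases $Z$ of the column space that consist of normalized columns of $A$. It is at least $1$, and two nearly parallel columns can make it arbitrarily large. We read $\log k$ as $\max\{1,\ln k\}$ and round column counts up to an integer.

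### 1.1. Our Contributions

We prove the following explicit strengthening of (1).

**Theorem 1.1.** *Let $1\le k<\operatorname{rank}(A)$ and $\epsilon>0$. Run Greedy with the threshold $\epsilon\|A-A_k\|_F/\sqrt k$, as in the proof of* [1, Theorem 1.1]. *It returns a column sub-matrix $C$ with*

$$\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

*If $L\le 0$, no column is chosen. Otherwise the number of columns is*

$$c\le\left\lceil 2\left(\frac{k^2}{\epsilon^2}+k\right)L\right\rceil .\tag{2}$$

Since $\mu(A)\ge1$, the bound (2) implies (1) whenever $\epsilon=O(\mu(A)\sqrt{k\log k})$. This range contains every $\epsilon\le1$, and also the large value of $\epsilon$ used in [1, Corollary 3.3]. No range for $\epsilon$ is stated in [1], but beyond this one (1) is false in general (Remark 3.2).

Theorem 1.1 confirms the belief expressed in [1] that $\mu(A)$ can be eliminated. The whole proof rests on the single chain of inequalities (4) below. The same chain shows that, with a suitable threshold, $O(k/\epsilon)$ columns plus $k$ times a logarithm are enough (Corollary 3.1).

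### 1.2. Comparison to Related Work

The proof in [1] has two parts. The first extends Natarajan's analysis of sparse approximation [2] to several target vectors. It compares Greedy with an optimal set of columns, and $\mu(A)$ enters in bounding the coefficients of that solution. The second part bounds the size of the optimal set by the subspace sampling theorem of Drineas, Mahoney and Muthukrishnan [3]. The later paper [4] also has a coherence factor.

The shortest treatment of the first part that we know is that of Boutsidis, Liberty and Sviridenko [5], through weak supermodularity. It still needs a singular value estimate for projected sub-matrices, and an existence theorem must still be added to reach (1). Altschuler et al. [6] bound the norm captured by the greedy columns in terms of the conditioning of the optimal set alone. Our proof has no optimal set in it, so both parts disappear.

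Bounds free of coherence are known for other selection rules. The algorithms of [7, 8] need only $O(k/\epsilon)$ columns, and use spectral sparsification or volume sampling. Fornace and Lindsey [9] analyze the greedy rule whose target is $A$ itself, by comparison with determinantal sampling.

The ingredients of our argument have precedents. Bounding the best correlation from below by expanding the target in the dictionary is standard in greedy approximation; see DeVore and Temlyakov [10]. Weighting columns by their squared residual norms is the idea of adaptive sampling, due to Deshpande et al. [11], who build on Frieze, Kannan and Vempala [12]. The orthogonal splitting (3) is also standard; see [7].

The closest analysis is that of randomly pivoted Cholesky by Chen, Epperly, Tropp and Webber [13] (see [14] for a more recent one). They reach a scalar recurrence of the same form as Lemma 2.2 and a column count of the same form as Corollary 3.1. Their result concerns the expected error of a randomized rule, and goes through the monotonicity and concavity of a map on positive semidefinite matrices. What we add is that the identity $U_k\Sigma_k=AV_k$ gives the recurrence directly, at every step of the deterministic algorithm of [1]. None of the results cited here is used in our proofs.

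### 1.3. Notation and Preliminaries

We write $M^{(j)}$ for column $j$ of a matrix $M$ and $M^+$ for its pseudo-inverse. Thus $I-CC^+$ is the orthogonal projector onto $\operatorname{span}(C)^\perp$, and it equals $I$ when $C$ is empty. Throughout,

$$B=U_k\Sigma_k=AV_k,\qquad \tau=\|A-A_k\|_F^2>0,\qquad \rho=\|A_k\|_F^2/\tau=\|B\|_F^2/\tau .$$

The $k$ columns of $V_k$ are orthonormal, so $\|V_k\|_F^2=k$, and we have $A-A_k=A(I-V_kV_k^T)$. For any orthogonal projector $P$, Pythagoras' theorem applied to the rows of $PA$ gives

$$\|PA\|_F^2=\|PAV_k\|_F^2+\|PA(I-V_kV_k^T)\|_F^2\le\|PB\|_F^2+\tau .\tag{3}$$

## 2. Sparse Approximation of the Scaled Singular Vectors

### 2.1. The Algorithm

Let $P_l$ be the orthogonal projector onto the orthogonal complement of the first $l$ chosen columns, and let $B_l=P_lB$ be the part of the target that they miss.

---

**Algorithm 1** Greedy [1], with target $B$ and threshold $\theta>0$

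1. Set $l=0$ and $P_0=I$.
2. While $\|B_l\|_F>\theta$:
   - Among the unit vectors $q=P_lA^{(j)}/\|P_lA^{(j)}\|_2$ with $P_lA^{(j)}\neq0$, take any one that maximizes $\|B_l^Tq\|_2$, and choose the corresponding column of $A$.
   - Set $P_{l+1}=(I-qq^T)P_l$ and increase $l$ by one.
3. Return the matrix $C$ of chosen columns.

---

In [1], the remaining columns are projected and renormalized after every step. Rescaling a column commutes with projecting it, so the vectors maintained there are exactly the candidates $q$ above.

### 2.2. Performance Analysis

**Theorem 2.1.** *Let $\delta>0$. With the threshold $\theta=\sqrt{\delta\tau}$, Greedy terminates and its output satisfies*

$$\|A-CC^+A\|_F^2\le(1+\delta)\|A-A_k\|_F^2 .$$

*It chooses no column if $\rho\le\delta$, and at most $\lceil k(1+1/\delta)\ln(\rho/\delta)\rceil$ columns otherwise.*

Put $x_l=\|B_l\|_F^2/\tau$. Then $x_0=\rho$, and Greedy stops as soon as $x_l\le\delta$. The theorem follows from one lemma on the progress made in a step.

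**Lemma 2.2.** *If $x_l>\delta$, then Greedy has a column to choose, and*

$$x_l-x_{l+1}\ge\frac{x_l^2}{k(1+x_l)} .$$

*Proof.* Let $R=P_lA$, so that $B_l=RV_k$. Since $B_l\ne0$, the matrix $R$ has a non-zero column. Let $q$ be the unit vector taken by Greedy and let $g=\|B_l^Tq\|_2^2$. Because $B_{l+1}=(I-qq^T)B_l$, we have $g=\tau(x_l-x_{l+1})$.

The greedy choice means that $\|B_l^TR^{(j)}\|_2^2\le g\|R^{(j)}\|_2^2$ for every $j$; this is trivial when $R^{(j)}=0$. Summing over $j$ gives $\|B_l^TR\|_F^2\le g\|R\|_F^2$. Using in turn the Cauchy–Schwarz inequality, this bound, and (3), we obtain

$$\|B_l\|_F^4=\big(\operatorname{tr}(B_l^TRV_k)\big)^2\le k\,\|B_l^TR\|_F^2\le k\,g\,\|R\|_F^2\le k\,g\,\big(\|B_l\|_F^2+\tau\big).\tag{4}$$

Dividing by $\tau^2$ gives $x_l^2\le k(x_l-x_{l+1})(1+x_l)$. ■

**Proof of Theorem 2.1:** If $\rho\le\delta$, Greedy stops at once. Otherwise let $\lambda=k(1+1/\delta)$. While $x_l>\delta$, Lemma 2.2 gives

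$$x_{l+1}\le\left(1-\frac1{k(1+1/x_l)}\right)x_l\le e^{-1/\lambda}x_l .$$

If Greedy were still running after $t=\lceil\lambda\ln(\rho/\delta)\rceil$ steps, we would have $\delta<x_t\le\rho e^{-t/\lambda}\le\delta$, which is impossible. So it stops within $t$ steps.

In either case, if $c$ is the number of columns chosen, then $x_c\le\delta$. Applying (3) with $P=P_c=I-CC^+$ gives $\|A-CC^+A\|_F^2\le(1+\delta)\tau$. ■

## 3. Low-Rank Matrix Reconstruction without Coherence

It remains only to substitute the threshold.

**Proof of Theorem 1.1:** Apply Theorem 2.1 with $\delta=\epsilon^2/k$. Then $\ln(\rho/\delta)=2L$ and $k(1+1/\delta)=k+k^2/\epsilon^2$, which gives the number of columns. The error bound follows from $1+\epsilon^2/k\le(1+\epsilon)^2$. ■

The pseudocode in [1, Algorithm 2] has the threshold $\epsilon\|A-A_k\|_F$, which is divided by $\sqrt k$ only in the proof given there. Taking $\delta=\epsilon^2$ in Theorem 2.1 shows that the conclusions of Theorem 1.1 hold for that threshold too, even with $k/\epsilon^2$ in place of $k^2/\epsilon^2$.

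The next statement is not needed for the main theorem. It comes from solving the same recurrence more carefully.

**Corollary 3.1.** *For $0<\delta<\rho$, Greedy with the threshold $\sqrt{\delta\tau}$ chooses at most $\lceil k/\delta+k\ln(\rho/\delta)\rceil$ columns. In particular, for $\delta=2\epsilon<\rho$, it attains $\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F$ with*

$$c\le\left\lceil\frac{k}{2\epsilon}+k\ln\left(\frac{\|A_k\|_F^2}{2\epsilon\|A-A_k\|_F^2}\right)\right\rceil .$$

*Proof.* The function $\phi(x)=\ln x-1/x$ is increasing and concave for $x>0$, with $\phi'(x)=(1+x)/x^2$. The numbers $x_0,\dots,x_{c-1}$ all exceed $\delta$. For $0\le l<c-1$, concavity and Lemma 2.2 give

$$\phi(x_l)-\phi(x_{l+1})\ge\phi'(x_l)(x_l-x_{l+1})\ge 1/k .$$

Summing over $l$, we get $(c-1)/k\le\phi(\rho)-\phi(\delta)<1/\delta+\ln(\rho/\delta)$, which is the claimed count. The error bound follows from Theorem 2.1, since $1+2\epsilon\le(1+\epsilon)^2$. ■

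Finally, we check that the range of $\epsilon$ in which we recovered (1) cannot be extended.

**Remark 3.2.** Given $k$ and $\epsilon$, let $A=\operatorname{diag}(I_k,\eta I_p)$, where $\eta=k/(2\epsilon\sqrt p)$ and $p$ is large enough that $\eta<1$. Then $\mu(A)=1$, $L=\ln2$, and the threshold in Theorem 1.1 is $\sqrt k/2$. Greedy must lower $\|B_l\|_F^2$ from $k$ to at most $k/4$. Each step lowers it by at most $\|B\|_2^2=1$, so $c\ge3k/4$. The right side of (1), however, is $o(k)$ when $k$ and $\epsilon/\sqrt{k\log k}$ both tend to infinity. Thus (1) fails in this regime, whereas (2) holds for every $\epsilon>0$.

## 4. Conclusion

The target $U_k\Sigma_k$ is an exact combination of the columns of $A$, with a coefficient matrix $V_k$ of squared Frobenius norm $k$. This fact alone forces each greedy step to make progress, and it yields the theorem of Civril and Magdon-Ismail without the coherence parameter. We have not determined whether the logarithmic term in Corollary 3.1 is necessary for this algorithm.
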